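\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}
\numberwithin{proposition}{section}
\numberwithin{lemma}{section}
\numberwithin{corollary}{section}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{From Overlapping Diversity Constraints to Hierarchical Regional Quotas: Tight Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Aziz, Gaspers, Sun and Walsh rewrite school choice with overlapping types as matching with regional quotas. Their regions overlap, whereas the standard deferred acceptance mechanisms for regional quotas need a hierarchy. We determine how much accuracy is lost if the reduction must output a hierarchy. We consider maximum quotas, and reductions that keep one contract per student-school pair, allow every feasible set of students, and exceed no quota by more than a factor $\alpha$. With $k$ types and at most $d$ types per student, for fixed $d\ge2$, the best worst-case factor is $\Theta(k^{1-2^{1-d}})$. With no bound on $d$ it is $\Theta(k/\log\log k)$. Both factors are attained in polynomial time, and the lower bounds hold for arbitrarily large quotas. If the reduction may output any matroid, the best factors are $\Theta(k^{1-1/d})$ and $\Theta(k/\log k)$. Hence hierarchies are as good as matroids, up to a constant, for two types per student, and polynomially worse for every fixed $d\ge3$. Finally, if each rejection must be justified by a quota that applies to the rejected student, the best worst-case factor for deterministic substitutable choice rules is $\Theta(k)$, already for $d=2$.
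\end{abstract}

\section{Introduction}

Distributional constraints enter matching markets in two common forms. In \emph{school choice with diversity constraints}, a school limits the number of students of each type~\cite{AS03}. A student may have several types, for instance a district, an income bracket and a first language~\cite{KHIY17}. Stable outcomes may then fail to exist, and deciding whether one exists is NP-complete even without minimum quotas~\cite{AGSW19,CGH20}.

In \emph{matching with regional quotas}, the limits apply to sets of hospitals. This model has a well-developed algorithmic theory when the regions form a \emph{hierarchy}, that is, when any two are nested or disjoint~\cite{BFIM10,KK15,GIK16}. Kamada and Kojima~\cite{KK18} show that, for their stability concept, a hierarchy is necessary and sufficient for a stable and strategy-proof mechanism. Huang~\cite{Hu10} finds the same boundary for the tractability of classified stable matching. Deferred acceptance also works under matroid constraints, of which hierarchies are a special case~\cite{Fl01,KTY18}.

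Aziz, Gaspers, Sun and Walsh~\cite{AGSW19} connect the two models by a reduction that preserves feasibility exactly, and propose it as a way to import algorithms into school choice. Each type becomes a region, so overlapping types become overlapping regions, and the mechanisms above do not apply. This raises the question of whether the reduction can be improved so that it outputs a hierarchy. An exact improvement is impossible, because overlapping quotas need not define a matroid. But type quotas are often targets that a school can exceed, so an approximate reduction would be useful. We ask how accurate it can be.

\begin{table}[t]
\centering
\caption{The best worst-case factor by which maximum quotas are exceeded, for $k$ types. In the middle column $d\ge2$ is fixed and the constants may depend on $d$.}
\label{tab:summary}
\begin{tabular}{l@{\quad}c@{\quad}c}
\toprule
Output of the reduction & At most $d$ types per student & Any overlap\\
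\midrule
Hierarchy of depth less than $d$ & $\Theta(k)$ & --\\
Hierarchy & $\Theta(k^{1-2^{1-d}})$ & $\Theta(k/\log\log k)$\\
Matroid & $\Theta(k^{1-1/d})$ & $\Theta(k/\log k)$\\
\bottomrule
\end{tabular}
\end{table}

Several earlier approaches relax overlapping constraints in other ways. Nguyen and Vohra~\cite{NV18} and Cs\'aji~\cite{Cs25} restore stability by small additive changes to the quotas. Those changes are chosen after the students' preferences are known, whereas our constraints are fixed beforehand. Kawase and Iwasaki~\cite{KI19} keep the quotas and approximate stability, using online packing algorithms whose decisions depend on the order of applications. Milgrom~\cite{Mi17} and de Vries and Vohra~\cite{VV19} approximate an independence system by a matroid contained in it, and measure the loss in objective value.

The closest work in technique is that of Immorlica, Mahdian and Mirrokni~\cite{IMM08} on cross-monotonic cost sharing. Our lower bound for matroids uses their symmetrization method, and for $d=2$ it is essentially their bound for vertex cover. That method applies to all matroids alike, so it cannot give the larger bound for hierarchies. We know of no earlier quantitative bound for hierarchies.

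\paragraph{Contributions}
Table~\ref{tab:summary} summarizes the results. The main one is the lower bound for hierarchies (Proposition~\ref{prop:lowH}), which we match by a polynomial-time reduction. It uses a single school with equal and arbitrarily large quotas. It allows any number of hospitals and any depth, provided that each student keeps one contract with the school, as in~\cite{AGSW19}. We then find the best factor for matroids. For $d=2,3,4$ the exponents are $\frac12,\frac34,\frac78$ for hierarchies and $\frac12,\frac23,\frac34$ for matroids. Finally, we turn the reductions into strategy-proof mechanisms, and show that a deterministic substitutable rule needs a factor $\Theta(k)$ in the worst case if it must justify each rejection by the student's own quotas.

\section{Model}

We write $[n]=\{1,\dots,n\}$, and $\log$ has base $2$.

\subsection*{School choice with diversity constraints}

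There is a finite set $S$ of students, a set of schools, and a set $T$ of $k\ge2$ types. Student $s$ has a strict preference ordering over the schools and being unmatched, and a publicly known set of types $\tau_s\subseteq T$. The \emph{overlap} is $\max_s|\tau_s|$. Each school has a strict priority ordering, a capacity, and an integer maximum quota $\eta_t\ge1$ for each type $t$. A quota of zero can be expressed by making students unacceptable. There are no minimum quotas, which only strengthens the lower bounds.

Our reductions treat each school separately, so we fix one school until Section~\ref{sec:alg}. A set $Y\subseteq S$ is \emph{$\alpha$-feasible} if it contains at most $\alpha\eta_t$ students of each type $t$. It is \emph{feasible} if it is $1$-feasible.

\begin{definition}[Relaxation]
A family $\mathcal I$ of subsets of $S$ is an \emph{$\alpha$-relaxation} if it contains every feasible set and all its members are $\alpha$-feasible.
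\end{definition}

Fix an order of the types by non-decreasing quota, and let $t_1(s),t_2(s),\dots$ be the types of $s$ in this order. The \emph{scale} of type $t$ is $\sigma(t)=\lfloor\log\eta_t\rfloor$.

\subsection*{Hierarchical regional quotas}

As in~\cite{AGSW19}, a reduction replaces the school by hospitals, gives each student a contract with one of them, and places quotas on sets of hospitals, called regions. A hospital with a binding capacity counts as a region. We identify a region with the set of students whose contracts lie in it. Every family of sets of students arises in this way, since each student may have her own hospital.

\begin{definition}[Hierarchy]
A \emph{hierarchy} is a family $R$ of non-empty subsets of $S$, any two of which are nested or disjoint, with an integer quota $\delta_r\ge0$ for each $r\in R$. It \emph{allows} $Y\subseteq S$ if $|Y\cap r|\le\delta_r$ for all $r\in R$. Its \emph{depth} is the largest number of regions that contain a common student.
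\end{definition}

If a construction creates the same region twice, we keep the smaller quota. Let $H(k,d)$ be the least $\alpha$ such that every school with $k$ types and overlap at most $d$ has a hierarchy whose allowed sets form an $\alpha$-relaxation.

A simple baseline is to count each student toward one type only, in the spirit of~\cite{KHIY17}. The \emph{first-type hierarchy} has a region $\{s:t_1(s)=t\}$ with quota $\eta_t$ for each $t$. It has depth one. It is a $k$-relaxation, because the students of type $t$ lie in at most $k$ regions, each with quota at most $\eta_t$.

\subsection*{Matroids and choice rules}

The sets allowed by a hierarchy are the independent sets of a matroid. Define $M(k,d)$ like $H(k,d)$, with arbitrary matroids on $S$ in place of hierarchies. Thus $M(k,d)\le H(k,d)\le k$. The capacity of the school can always be enforced exactly, by adding the region $S$ or by truncating the matroid. We therefore ignore it in the constructions, and it is never binding in the lower bounds.

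We use the following theorem of Edmonds~\cite{Ed70}. If $f:2^S\to\mathbb Z$ is monotone and submodular with $f(\emptyset)=0$, then
\[
\mathcal I(f)=\{Y\subseteq S: |Y'|\le f(Y')\text{ for all }Y'\subseteq Y\}
\]
is the family of independent sets of a matroid. Subsets of feasible sets are feasible. So $\mathcal I(f)$ contains all feasible sets once $f(Y)\ge|Y|$ holds for all feasible $Y$.

A \emph{choice rule} selects from each pool $Z\subseteq S$ a possibly random set $\Ch(Z)\subseteq Z$. It is \emph{substitutable} if $\Pr[s\in\Ch(Z)]\le\Pr[s\in\Ch(Z')]$ whenever $s\in Z'\subseteq Z$. The \emph{greedy rule} of a matroid scans the pool by priority and admits a student whenever the admitted set stays independent. It selects a largest independent subset of the pool. It is substitutable, because it rejects exactly the students spanned by higher-priority members of the pool.

\section{Transformation from Diversity Constraints to Hierarchical Regional Quotas}

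In this section we construct hierarchies that improve on the factor $k$. The idea is to merge several types in the upper levels, so that the lower levels need fewer copies of the remaining quotas.

\begin{example}
Each student has one of $a^2$ districts and one of $a^2$ languages, and all quotas equal $\eta$. One region per district gives the factor $a^2$, since all admitted students may share a language. Instead, form $a$ regions of $a$ districts, each with quota $a\eta$. Inside each region, create one hospital per language with capacity $\eta$. Every feasible set is allowed. A district lies in one region and a language occurs in $a$ hospitals, so each has at most $a\eta$ students in an allowed set.
\end{example}

\begin{proposition}\label{prop:upH}
For every school with $k$ types and overlap at most $d$, a hierarchy of depth at most $d$ that gives a $2\cdot3^d\,k^{1-2^{1-d}}$-relaxation can be computed in polynomial time.
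\end{proposition}

\begin{proof}
Let $\beta=k^{2^{1-d}}$ and $b_\ell=\beta^{2^{\ell-1}}$ for $\ell\in[d]$. Then $\beta\le b_\ell\le k$ and $\prod_{p<\ell}b_p=b_\ell/\beta$. For each $\ell$, split the types of each scale into \emph{$\ell$-blocks} of size $\lceil k/b_\ell\rceil\le2k/b_\ell$, with at most one smaller block per scale.

For each sequence $(B_1,\dots,B_\ell)$ in which $B_p$ is a $p$-block, take the students who have at least $\ell$ types and satisfy $t_p(s)\in B_p$ for all $p\le\ell$. If there are any, they form a region of \emph{level} $\ell$ with quota $\sum_{t\in B_\ell}\eta_t$. This gives a hierarchy of depth at most $d$ with at most $d|S|$ regions. It allows every feasible set, because each student in such a region has a type in $B_\ell$.

Fix an allowed set and a type $t$, and let $L=\lceil\log\beta\rceil$. First consider the students of type $t$ with $\sigma(t_1(s))<\sigma(t)-L$. Their $1$-blocks consist of types with quota less than $2^{\sigma(t)-L}\le\eta_t/\beta$. So their level-$1$ regions have total quota at most $k\eta_t/\beta$.

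Next consider the other students with $t_\ell(s)=t$. Their first $\ell-1$ types have scales between $\sigma(t)-L$ and $\sigma(t)$. These scales contain at most $b_p+L+1\le3b_p$ of the $p$-blocks, because $L+1\le\log\beta+2\le2\beta$. So these students lie in at most $3^{\ell-1}b_\ell/\beta$ regions of level $\ell$, each with quota at most $(2k/b_\ell)\cdot2\eta_t$. In total, the number of students of type $t$ is at most
\[
\Big(1+4\sum_{\ell=1}^d3^{\ell-1}\Big)\frac{k\eta_t}{\beta}\le2\cdot3^d\,\frac{k\eta_t}{\beta}.
\]
This is the claimed factor. \qed
\end{proof}

For unbounded overlap we use the fact that a feasible set contains few students with many types.

\begin{proposition}\label{prop:upHall}
For every school with $k$ types, a hierarchy that gives an $O(k/\log\log k)$-relaxation can be computed in polynomial time.
\end{proposition}

\begin{proof}
Assume $k\ge16$. Let $d=\lfloor\frac12\log\log k\rfloor$, $L=\lceil\log k\rceil$ and $\alpha_0=2\cdot3^dk^{1-2^{1-d}}$. The \emph{head} of a student consists of her first $d$ types, or all her types if she has fewer. Let group $G_j$ consist of the students with more than $d$ types such that $\sigma(t_d(s))=j$ and $\sigma(t_1(s))\ge j-L$. Let $G_*$ consist of all students in no $G_j$.

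Apply Proposition~\ref{prop:upH} to each group separately, using only the heads. Add each non-empty $G_j$ as a region with quota $\lfloor k2^{j+1}/d\rfloor$. Feasible sets respect this quota, since every member of $G_j$ has $d$ types with quota less than $2^{j+1}$.

Fix an allowed set and a type $t$. Its students of type $t$ fall into three cases.
\begin{itemize}
\item Those with $t$ in the head lie in $G_*$ or in some $G_j$ with $\sigma(t)\le j\le\sigma(t)+L$. There are at most $(L+2)\alpha_0\eta_t$ of them.
\item Those in some $G_j$ with $t$ outside the head have $j\le\sigma(t)$. There are at most $\sum_{j\le\sigma(t)}k2^{j+1}/d\le4k\eta_t/d$ of them.
\item Those in $G_*$ with $t$ outside the head have $\sigma(t_1(s))<\sigma(t)-L$, so their first type has quota less than $\eta_t/k$. There are at most $k\cdot\alpha_0\eta_t/k$ of them.
\end{itemize}
The factor is therefore at most $(L+3)\alpha_0+4k/d$. Since $\alpha_0\le2k\,2^{-2\sqrt{\log k}}\log k$, this is $O(k/\log\log k)$. \qed
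\end{proof}

\section{Transformation from Diversity Constraints to Matroid Constraints}

We now show that matroids can be more accurate. The results of this section assert existence only. The first construction gives each student a tensor product of subspaces in general position, a tool that we take from Lov\'asz~\cite{Lo77}. General position lets us certify each feasible set by a separate random experiment, with no union bound over the feasible sets.

\begin{proposition}\label{prop:upM}
For $d\ge2$ we have $M(k,d)\le7d(d+1)2^d\,k^{1-1/d}$.
\end{proposition}

\begin{proof}
Students with no type are left unconstrained. Partition the others into classes according to $j=\sigma(t_1(s))$. We define a matroid on each class and take the direct sum. By repeating her last type, we write the types of each student as a list $t_1(s),\dots,t_d(s)$ of length exactly $d$.

Fix class $j$ and let $N=k2^{j+1}$. A feasible subset of the class has at most $N$ students. Put
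\[
\rho=\big\lceil((d+1)N)^{1/d}\big\rceil,\qquad
\rho_t=\min\big\{\rho,\big\lceil((d+1)\eta_t)^{1/d}\big\rceil\big\}.
\]
For each $t\in T$ and $a\in[d]$ take a real $\rho\times\rho_t$ matrix $L_{t,a}$, with all entries of all matrices algebraically independent over $\mathbb Q$. Let $W_s$ be the column space of the Kronecker product $L_{t_1(s),1}\otimes\dots\otimes L_{t_d(s),d}$. The function $f(Y)=\dim\sum_{s\in Y}W_s$ is monotone and submodular, and we use the matroid $\mathcal I(f)$.

Let $Y$ be a non-empty feasible subset of the class. We show $f(Y)\ge|Y|$. Substituting other values for the matrix entries cannot increase this dimension, since the relevant minors are integer polynomials in the entries. Substitute for each $L_{t,a}$ the unit vectors indexed by an independent, uniformly random $\rho_t$-subset $J_{t,a}$ of $[\rho]$. The dimension becomes the number of points of $[\rho]^d$ covered by the boxes $\prod_aJ_{t_a(s),a}$ with $s\in Y$.

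Fix a point, and let $E_s$ be the event that the box of $s$ covers it. The variable $X=\sum_{s\in Y}\mathbf 1[E_s]/\Pr[E_s]$ has mean $|Y|$. For $s,s'\in Y$,
\[
\frac{\Pr[E_s\cap E_{s'}]}{\Pr[E_s]\Pr[E_{s'}]}
=\prod_{a:\,t_a(s)=t_a(s')}\frac{\rho}{\rho_{t_a(s)}}
\le1+\sum_{t\in\tau_s\cap\tau_{s'}}\frac{\rho^d}{(d+1)\eta_t}.
\]
Indeed, if the product exceeds $1$, let $\rho/\rho_t$ be its largest factor. Then $\rho_t<\rho$, so $\rho_t^d\ge(d+1)\eta_t$, and the product is at most $(\rho/\rho_t)^d$. Since $Y$ has at most $\eta_t$ students of type $t$ and $|Y|\le N\le\rho^d/(d+1)$, summing gives
\[
\E[X^2]\le|Y|^2+|Y|\,\frac{d\rho^d}{d+1}\le|Y|\rho^d .
\]
By the Cauchy--Schwarz inequality, the point is covered with probability at least $\E[X]^2/\E[X^2]\ge|Y|/\rho^d$. Some substitution therefore covers at least $|Y|$ points, and $f(Y)\ge|Y|$.

It remains to bound the number of students of a type $t$ in an independent set. In class $j$, the spaces $W_s$ with $t\in\tau_s$ together span dimension at most
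\[
d\rho_t\rho^{d-1}\le d(d+1)2^d\,\eta_t^{1/d}(k2^{j+1})^{1-1/d}.
\]
Only classes with $j\le\sigma(t)$ contain such students. As $d\ge2$, we have
\[
\sum_{j\le\sigma(t)}(2^{j+1})^{1-1/d}\le\frac{(2\eta_t)^{1-1/d}}{1-2^{-1/2}}\le7\eta_t^{1-1/d},
\]
and the claim follows. \qed
\end{proof}

\begin{proposition}\label{prop:upMall}
For all sufficiently large $k$ we have $M(k,k)\le512k/\ln k$.
\end{proposition}

\begin{proof}
Let $A=32k/\ln k$ and $g=\lceil\sqrt k\rceil$. For each $N=1,2,4,\dots$ below $2|S|$, create $2N$ \emph{seats} of level $N$. Each is a random set of types that contains each $t$ with probability $\min\{1,(A\eta_t/N)^2\}$, all choices being independent. Let $f(Y)$ be the number of seats that contain $\tau_s$ for some $s\in Y$. This function is monotone and submodular. For large $k$, the following two properties hold together with positive probability.
\begin{itemize}
\item[i)] Each type $t$ lies in at most $16A\eta_t$ seats.
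\item[ii)] Let $N>A$ be a level. Take any $g$ pairwise disjoint sets of types, each of which is contained in a random seat of level $N$ with probability at least $k^{-1/4}$. Then at least $N$ seats of level $N$ contain at least one of these sets.
\end{itemize}
For i), the expected number of seats containing $t$ is at most $8A\eta_t$, by summing two geometric series. By the Chernoff bound, i) fails with probability at most $ke^{-8A/3}$. For ii), a seat contains none of the sets with probability at most $(1-k^{-1/4})^g\le e^{-k^{1/4}}$. There are at most $(g+1)^k$ choices of the sets. So ii) fails with probability at most $(g+1)^k\sum_{N>A}4^Ne^{-Nk^{1/4}}$. Both bounds tend to $0$.

Fix seats with both properties. By i), every member of $\mathcal I(f)$ is $16A$-feasible. Let $Y$ be a non-empty feasible set, and choose the level $N$ with $|Y|\le N<2|Y|$. Call $t$ \emph{scarce} if $A\eta_t<N$. If some student of $Y$ has no scarce type, then $f(Y)\ge2N$. So assume that each has one, which implies $N>A$.

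Give each scarce type the cost $1+2\ln(N/(A\eta_t))$, and give each student the total cost of her scarce types. Since $x(1+2\ln(1/x))\le2$ on $(0,1)$, each scarce type contributes at most $2N/A$ to the total cost of $Y$. That total is thus at most $2kN/A<|Y|(\ln k)/8$. So at least half of the students of $Y$ have cost at most $(\ln k)/4$.

Each of these students has at most $(\ln k)/4$ scarce types, and a random seat of level $N$ contains all of them with probability at least $k^{-1/4}$. A scarce type belongs to fewer than $2|Y|/A$ students of $Y$. Choosing greedily, we obtain at least $A/\ln k\ge g$ such students whose sets of scarce types are pairwise disjoint. Types that are not scarce lie in every seat of level $N$, so ii) gives $f(Y)\ge N\ge|Y|$. \qed
\end{proof}

\section{Lower Bounds}

This section shows that all four transformations are asymptotically optimal. We use one family of schools. The \emph{grid} $G(D,m,\eta)$ has the $Dm$ types $(i,v)$, where $i\in[D]$ is an \emph{attribute} and $v\in[m]$ is a value. Every quota equals $\eta$. For each \emph{cell} $x\in[m]^D$ there are $\eta$ students with types $(1,x_1),\dots,(D,x_D)$. The overlap is $D$. To obtain exactly $k$ types we take $m=\lfloor k/D\rfloor$ and add unused types.

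\subsection*{Lower bound for hierarchies}

The $D$ types of a student are each limited by some region, and these $D$ regions form a chain. An upper region with a small quota cuts the types handled below it into many pieces, and each piece must then have a much smaller quota. We show that the quotas, as fractions of $m\eta$, must roughly square at each step down the chain. The chain and the order of the attributes along it may differ between students, so we argue about a random student.

\begin{proposition}\label{prop:lowH}
Let $D,m\ge2$ and $\eta>Dm$. Suppose that a hierarchy $R$ gives an $\alpha$-relaxation of $G(D,m,\eta)$. Then for every $h\in[D]$,
\[
\alpha\ge\frac{D-h+1}{72D}\;m^{1-2^{1-h}}.
\]
If $R$ has depth less than $D$, then also $\alpha\ge m/(16D)$.
\end{proposition}

\begin{proof}
We first identify the regions that limit each type.

\begin{lemma}\label{lem:normal}
There are a family $R'$ consisting of members of $R$ and singletons, a weight $a_r>0$ for each $r\in R'$, and a subfamily $P_t\subseteq R'$ for each type $t$, such that
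\begin{itemize}
\item[a)] every feasible subset of $r\in R'$ has at most $a_r\eta$ students, and $a_r=1/\eta$ if $r$ is a singleton;
\item[b)] $a_{r'}\ge2a_r$ for all $r,r'\in R'$ with $r\subsetneq r'$;
\item[c)] $P_t$ covers the students of type $t$, and $\sum_{r\in P_t}a_r\le2\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
Feasible sets are allowed, so $\delta_r$ is at least the size of every feasible subset of $r$. In particular $\delta_r\ge1$. Make every singleton a region with quota $1$, which does not change the allowed sets.

Let $Y$ be a maximal allowed set of students of type $t$, and call $r$ full if $|Y\cap r|=\delta_r$. Every student of type $t$ lies in a full region. For members of $Y$ this is the singleton, and for the others it follows from maximality. Let $P_t$ consist of the maximal full regions. They are disjoint, so their quotas sum to at most $|Y|\le\alpha\eta$.

Round every quota up to a power of two, and let $a_r$ be the result divided by $\eta$. Delete each region $r$ that has a proper superset of weight at most $a_r$. In every $P_t$, replace $r$ by the largest such superset, which is not deleted. The remaining regions satisfy a), b) and c). \qed
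\end{proof}

Choose a student $s$ uniformly at random, and let $u_i$ be her type in attribute $i$. The types $u_1,\dots,u_D$ are independent and uniform. Let $r_i$ be a region of $P_{u_i}$ that contains $s$, chosen by a fixed rule. The next lemma says that a region of small weight is useful for only a few types.

\begin{lemma}\label{lem:core}
Each $r\in R'$ has a set of types $K_r$ with $|K_r|\le4a_r$, such that $\Pr[u_i\notin K_{r_i}]\le8\alpha/m$ for every attribute $i$.
\end{lemma}

\begin{proof}
Consider the linear program that maximizes $\sum_{s'\in r}x_{s'}$ over $x\in[0,1]^r$ subject to the $Dm$ type quotas. Its value is at most $2a_r\eta$. If $|r|\le\eta$, this holds because $r$ is feasible. Otherwise any $\eta$ students of $r$ form a feasible set, so $a_r\eta\ge\eta>Dm$. A basic optimal solution has at most $Dm$ fractional coordinates, and its coordinates equal to $1$ form a feasible set. So the value is at most $a_r\eta+Dm\le2a_r\eta$.

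By duality there are numbers $y_t,z_{s'}\ge0$, with $z_{s'}=0$ outside $r$, such that
\[
z_{s'}+\sum_{t\in\tau_{s'}}y_t\ge1\ \text{ for all }s'\in r,
\qquad
\eta\sum_ty_t+\sum_{s'}z_{s'}\le2a_r\eta .
\]
Let $K_r=\{t:y_t\ge1/2\}$. Then $|K_r|\le4a_r$.

Condition on $u_i=t$, and fix $r\in P_t$ with $t\notin K_r$. If $s\in r$, then $z_s+\sum_{j\ne i}y_{u_j}>1/2$. The conditional mean of this sum is at most
\[
\frac{\sum_{s'}z_{s'}}{\eta m^{D-1}}+\frac{\sum_{t'}y_{t'}}{m}\le\frac{2a_r}{m}.
\]
By Markov's inequality, $s\in r$ has conditional probability at most $4a_r/m$. Summing over these regions $r$ and using c) gives the claim. \qed
\end{proof}

Call attribute $i$ \emph{loose} if $u_i\notin K_{r_i}$. For $r\in R'$ and $A>0$, let $K(r,A)$ be the union of the sets $K_{r'}$ over all $r'\in R'$ with $r'\supseteq r$ and $a_{r'}\le A$. These regions form a chain. By b) their weights sum to at most $2A$, so
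\begin{equation}\label{eq:K}
|K(r,A)|\le8A .
\end{equation}
Put $\varepsilon=m^{-2^{1-h}}$ and $A_\ell=\frac m{16}\,\varepsilon^{2^{\ell-1}}$ for $\ell\in[h]$. Note that $A_h=1/16$. Call attribute $i$ \emph{$\ell$-heavy} if $a_{r_i}>A_\ell$ and there are distinct attributes $j_1,\dots,j_{\ell-1}$, all different from $i$, with $u_{j_p}\in K(r_i,A_p)$ for every $p<\ell$. Call it \emph{heavy} if it is $\ell$-heavy for some $\ell\in[h]$.

\begin{lemma}\label{lem:heavy}
Each attribute is heavy with probability at most $64\alpha/(m\varepsilon)$.
\end{lemma}

\begin{proof}
Condition on $u_i=t$. By c), at most $2\alpha/A_\ell$ regions $r\in P_t$ have $a_r>A_\ell$. Fix one of them. For fixed distinct attributes $j_1,\dots,j_{\ell-1}$ other than $i$, the events $u_{j_p}\in K(r,A_p)$ are independent. Summing over the choices of attributes, the probability that some choice satisfies all of them is at most $\prod_{p<\ell}|K(r,A_p)|/m$. By~\eqref{eq:K}, attribute $i$ is $\ell$-heavy with probability at most
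\[
\frac{2\alpha}{A_\ell}\prod_{p<\ell}\frac{8A_p}{m}
=\frac{32\alpha}{m\varepsilon^{2^{\ell-1}}}\cdot2^{1-\ell}\varepsilon^{2^{\ell-1}-1}
=2^{1-\ell}\,\frac{32\alpha}{m\varepsilon}.
\]
Summing over $\ell$ gives the claim. \qed
\end{proof}

\begin{lemma}\label{lem:chain}
For every student, at most $h-1$ attributes are neither loose nor heavy.
\end{lemma}

\begin{proof}
Suppose that there are $h$ such attributes. Their regions all contain the student, so we can name them $i_1,\dots,i_h$ with $r_{i_1}\supseteq\dots\supseteq r_{i_h}$. We show by induction that $a_{r_{i_\ell}}\le A_\ell$. Assume this for all $p<\ell$. As $i_p$ is not loose, $u_{i_p}\in K_{r_{i_p}}\subseteq K(r_{i_\ell},A_p)$. As $i_\ell$ is not $\ell$-heavy, it follows that $a_{r_{i_\ell}}\le A_\ell$. For $\ell=h$ we get $|K_{r_{i_h}}|\le4A_h<1$. So $K_{r_{i_h}}$ is empty and $i_h$ is loose, a contradiction. \qed
\end{proof}

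Take the expected number of attributes that are loose or heavy. Since $\varepsilon\le1$, Lemmas~\ref{lem:core}, \ref{lem:heavy} and~\ref{lem:chain} give $D-h+1\le72D\alpha/(m\varepsilon)$. This is the first claim.

Now suppose that $R$ has depth less than $D$. A singleton $r$ has $K_r=\emptyset$, because $\eta>4$. So if no attribute is loose, all the $r_i$ belong to $R$ and two of them coincide. In that case $u_j\in K_{r_i}$ for some $i\ne j$. Fix $i$ and condition on $u_i=t$. The probability that such a $j$ exists is at most $\sum_{r\in P_t}|K_r|/m\le8\alpha/m$. Together with Lemma~\ref{lem:core}, this gives $1\le16D\alpha/m$, and Proposition~\ref{prop:lowH} is proved. \qed
\end{proof}

\begin{corollary}\label{cor:H}
For fixed $d\ge2$ we have $H(k,d)=\Theta(k^{1-2^{1-d}})$, and the best factor for hierarchies of depth less than $d$ is $\Theta(k)$. Moreover, $H(k,k)=\Theta(k/\log\log k)$.
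\end{corollary}

\begin{proof}
The upper bounds come from Propositions~\ref{prop:upH} and~\ref{prop:upHall} and the first-type hierarchy. For fixed $d$, apply Proposition~\ref{prop:lowH} with $D=h=d$. For unbounded overlap, take $h=\lceil\log\log k\rceil+1$ and $D=2h$. Then $m^{2^{1-h}}\le k^{1/\log k}=2$, so $\alpha\ge m/288$, where $m=\lfloor k/D\rfloor$. \qed
\end{proof}

\subsection*{Lower bound for matroids and substitutable rules}

Following Immorlica, Mahdian and Mirrokni~\cite{IMM08}, we plant a large feasible set in a random pool, and bound the chance of each planted student by symmetry within a smaller pool. We describe the smaller pools by a code, which also yields the tight bound for unbounded overlap.

\begin{proposition}\label{prop:lowM}
Let $D\ge2$, $\eta\ge1$, $g\ge1$ and $1\le w<m$. Let $\Gamma$ be a subgroup of $\mathbb Z_{w+1}^{D-1}$ whose non-zero elements have at least $g$ non-zero coordinates. Consider a substitutable, possibly random, choice rule for $G(D,m,\eta)$. Suppose that from every pool it admits, in expectation, at most $\alpha\eta$ students of each type and at least as many students as a largest feasible subset of the pool contains. Then
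\[
\frac1\alpha\le\frac{(D-1)w}{g(m-w)}+\frac1{|\Gamma|}.
\]
\end{proposition}

\begin{proof}
Take independent, uniformly random permutations $\pi_2,\dots,\pi_D$ of $[m]$. Call the $(D-1)w$ types $(i,\pi_i(v))$ with $i\ge2$ and $v\in[w]$ \emph{reserved}. For $j\in\{w+1,\dots,m\}$ define injections $\phi^j_i:\mathbb Z_{w+1}\to[m]$ by $\phi^j_i(0)=\pi_i(j)$ and $\phi^j_i(v)=\pi_i(v)$ for $v\in[w]$. For $\gamma=(\gamma_2,\dots,\gamma_D)\in\Gamma$ let
\[
x^j(\gamma)=\big(j,\phi^j_2(\gamma_2),\dots,\phi^j_D(\gamma_D)\big).
\]
Let $Z_j$ consist of the students in these $|\Gamma|$ cells, and let $Z=\bigcup_jZ_j$. The students in the cells $x^j(0)$ form a feasible set $Y$ of size $(m-w)\eta$. Every student of $Z\setminus Y$ has at least $g$ reserved types, so
\[
\E|\Ch(Z)\setminus Y|\le(D-1)w\,\alpha\eta/g .
\]

Fix $j$. All students of $Z_j$ have type $(1,j)$, so $\E|\Ch(Z_j)|\le\alpha\eta$. The injections $\phi^j_i$ are independent and uniform. For $\gamma\in\Gamma$, replacing each of them by $v\mapsto\phi^j_i(v+\gamma_i)$ preserves their distribution, leaves $Z_j$ unchanged, and turns $x^j(0)$ into $x^j(\gamma)$. Hence all $|\Gamma|$ cells contribute equally to $\E|\Ch(Z_j)|$, and $x^j(0)$ contributes at most $\alpha\eta/|\Gamma|$. By substitutability it contributes no more to $\E|\Ch(Z)|$. Therefore
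\[
(m-w)\eta\le\E|\Ch(Z)|\le\frac{(D-1)w\,\alpha\eta}{g}+\frac{(m-w)\alpha\eta}{|\Gamma|},
\]
and dividing by $(m-w)\alpha\eta$ gives the claim. \qed
\end{proof}

\begin{corollary}\label{cor:M}
For fixed $d\ge2$ we have $M(k,d)=\Theta(k^{1-1/d})$. Moreover, $M(k,k)=\Theta(k/\log k)$. The lower bounds hold for all rules as in Proposition~\ref{prop:lowM}.
\end{corollary}

\begin{proof}
The upper bounds are Propositions~\ref{prop:upM} and~\ref{prop:upMall}. If a matroid is an $\alpha$-relaxation, its greedy rule satisfies the assumptions of Proposition~\ref{prop:lowM}.

For fixed $d$, take $D=d$, $w=\lfloor m^{1/d}\rfloor$, $g=1$ and $\Gamma=\mathbb Z_{w+1}^{d-1}$. For $m\ge4$ we have $w\le m/2$ and $|\Gamma|\ge m^{1-1/d}$, so $\alpha\ge m^{1-1/d}/(2d)$.

For unbounded overlap, take $w=1$, $D-1=8\lceil\log k\rceil$ and $g=(D-1)/4$. By the Gilbert--Varshamov bound~\cite{MS77}, there is a binary linear code $\Gamma$ of length $D-1$ and minimum distance at least $g$ with $|\Gamma|\ge2^{(D-1)/8}\ge k$. Then $1/\alpha\le4/(m-1)+1/k$, so $\alpha\ge(m-1)/5$, where $m=\lfloor k/D\rfloor$. \qed
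\end{proof}

\section{Algorithm Design and Stability}\label{sec:alg}

We now return to markets with several schools and ask what the reductions provide. Replace the type quotas of each school by a matroid that is an $\alpha$-relaxation, truncate it at the capacity, and run student-proposing deferred acceptance with the greedy rules. Given the outcome, the \emph{pool} of a school consists of the students acceptable to it who weakly prefer it to their assignment.

\begin{proposition}\label{prop:mech}
This mechanism is strategy-proof for students, respects all capacities, and gives each school an $\alpha$-feasible set $X$. Let $Y$ be any subset of the school's pool that respects its original quotas and capacity. Then $|X|\ge|Y|$, and for each $i\le|Y|$ the $i$-th best student of $X$ has at least the priority of the $i$-th best student of $Y$.
\end{proposition}

\begin{proof}
The matroids do not depend on the reported preferences. Greedy rules are substitutable, and the number of students they admit does not decrease as the pool grows. For such rules, deferred acceptance is strategy-proof for students, and each school ends with its choice from all students who applied to it~\cite{HM05,AyS13}. So $X$ is the greedy choice from the pool. As $Y$ is independent, the comparison is Gale's optimality property of the greedy basis~\cite{Ga68}. \qed
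\end{proof}

By Corollary~\ref{cor:M}, no substitutable rule guarantees even $|X|\ge|Y|$ with an asymptotically smaller factor than our matroids.

Stability in the sense of~\cite{AGSW19} asks for something different: a rejected student must be excluded by a constraint that applies to her.\footnote{We use their stability concept for diversity constraints, and do not rely on their Proposition~3.3. Their concept for regional quotas permits displacement only within a hospital, and this makes it weaker on the induced instance. With one seat and two students of different types, admitting the lower-priority student is stable in the induced instance but not in the original one.} The following definition is their concept for one school when $\alpha=1$.

\begin{definition}[$\alpha$-stable rule]
A deterministic choice rule is \emph{$\alpha$-stable} if for every pool $Z$ the set $\Ch(Z)$ is $\alpha$-feasible and respects the capacity, and the following holds for each $s\in Z\setminus\Ch(Z)$. The admitted students with higher priority than $s$ either fill the capacity, or include at least $\eta_t$ students of some type $t\in\tau_s$.
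\end{definition}

Under this requirement the baseline is optimal up to a constant.

\begin{proposition}\label{prop:stable}
Every school with $k$ types has a substitutable $k$-stable rule. There is a school with $k$ types, overlap $2$ and unit quotas for which every substitutable $\alpha$-stable rule has $\alpha\ge\lfloor k/2\rfloor/2$.
\end{proposition}

\begin{proof}
Add the capacity to the first-type hierarchy. Its greedy rule rejects $s$ only if higher-priority students fill the capacity or the region of $t_1(s)$. So it is $k$-stable.

For the lower bound take $G(2,m,1)$ with $m=\lfloor k/2\rfloor$ and any priorities. The students are the cells $(u,v)$ of a square, and the types are its rows and columns. Suppose $\alpha<m/2$. Call a student \emph{kept} if she is admitted when the pool is her entire row. At most $\alpha m$ students are kept, so some column $v$ contains at most $\alpha$ of them. Let $U$ be the set of rows whose student in column $v$ is not kept. Then $|U|\ge m-\alpha>\alpha$, so some student $(u,v)$ is rejected from the pool $U\times\{v\}$.

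Let $Z$ consist of $(u,v)$ and the entire rows in $U\setminus\{u\}$. Since $Z\supseteq U\times\{v\}$, substitutability implies that $(u,v)$ is rejected from $Z$. It also implies that the other students of $Z$ in column $v$ are rejected, since they are not kept and their rows lie in $Z$. No other student of $Z$ lies in row $u$. So $(u,v)$ is rejected although no admitted student shares a type with her, a contradiction. \qed
\end{proof}

\section{Summary and Discussion}

We have determined how accurately overlapping maximum quotas can be expressed by hierarchical regional quotas, when each student keeps one contract per school. The best worst-case factor is $\Theta(k^{1-2^{1-d}})$ for fixed overlap $d\ge2$, and $\Theta(k/\log\log k)$ in general. So the overlapping regions in the reduction of~\cite{AGSW19} cannot be removed at the cost of a constant factor, even with two types per student. For fixed $d\ge3$, matroids are polynomially more accurate than hierarchies.

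The bounds are asymptotic in $k$, and we have not optimized the constants. The exact factors for a handful of types remain open and would matter in practice. Proposition~\ref{prop:lowH} does not cover reductions that add auxiliary doctors or give a student several contracts with one school. Proposition~\ref{prop:lowM} still applies to them whenever they induce a substitutable choice rule. It also remains open whether a strategy-proof mechanism that is not based on substitutable rules can give the guarantee of Proposition~\ref{prop:mech} with a smaller factor.

\end{document}
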